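\documentclass{siamltex}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\newcommand{\J}{\mathcal J}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\newcommand{\tr}{\mathop{\rm tr}}

\title{Attainable Perturbation Bounds for Rational Matrix Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Perturbation bounds are usually sums of products of norms, and such bounds can be arbitrarily large overestimates. For every real matrix problem built from sums, products, inverses, and transposes, the terms can be regrouped, in a way that depends on the data, so the bound is attainable to within a constant factor. The factor depends only on the number $k$ of occurrences of the perturbed data. It does not depend on the dimensions, the data, or the choice of unitarily invariant norm. For condition numbers the factor is $O(k^3)$, and it is $5$ for perturbations to the matrix of an indefinite least squares problem with any number of right sides. With much larger factors, formulas of the same kind estimate from both sides the radius of convergence of the problem's Neumann series, and the largest error caused by finite perturbations within a quarter of that radius.
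\end{abstract}

\begin{keywords}
condition number, indefinite linear least squares, perturbation theory, structured singular value, unitarily invariant norm
\end{keywords}

\begin{AMS}
primary 65F35; secondary 15A60, 15A69, 65F20
\end{AMS}

\section{Introduction}

This paper constructs attainable perturbation bounds for all real matrix problems that are built from sums, products, inverses, and transposes. The customary bounds apply the triangle inequality to the terms of a Taylor expansion. \citet{Grcar2010} found that such a bound for indefinite least squares, due to \citet*{Bojanczyk2003}, can overestimate the error by any factor. He asked how to find simple formulas for the condition numbers of that problem and of the related problems of \citet{Malyshev2003}.

The answer given here, up to constant factors, is that the triangle inequality always suffices after the terms are suitably regrouped. The constants depend only on the number $k$ of occurrences of the perturbed data. Theorem \ref{thm:first} gives the condition number in every unitarily invariant norm to within $O(k^3)$. Theorem \ref{thm:finite} estimates the radius of convergence of the Neumann series. Within a quarter of that radius it also gives a bound for finite perturbations that is attainable and has no remainder term. The formulas need no Kronecker products. In exact arithmetic, they can be evaluated by one inversion and a number of matrix products and singular value decompositions that depends only on $k$.

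Section \ref{sec:background} describes the problems and the bounds. Infinitesimal perturbations are treated in section \ref{sec:inf}, and finite perturbations in section \ref{sec:finite}. Section \ref{sec:discussion} explains the limits of the results.

\section{Background}
\label{sec:background}

This section puts the problems in a standard form, defines termwise bounds, and reviews earlier work.

\subsection{Rational Matrix Problems}

A \textit{problem of length $k$} is a solution matrix $X$ that depends on a perturbation matrix $E$ by
\begin{equation}
\label{eqn:problem}
X(E) = Y \, (K + L(E))^{-1} Z, \qquad L(E) = \sum_{i=1}^k P_i \, E^\circ Q_i \, .
\end{equation}
All matrices are real, $K$ is nonsingular, and each $E^\circ$ stands for a fixed choice of $E$ or $E^t$.

Every formula in sums, products, inverses, and transposes has this form near any data where it is defined, with $k$ the number of occurrences of perturbed data. To see this, move the transposes onto the data. A data matrix $A$ is the upper right block of the inverse of $\bigl[\begin{smallmatrix} I & -A \\ 0 & I \end{smallmatrix}\bigr]$. Sums correspond to block diagonal matrices $K$, and products and inverses are obtained from
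\begin{align*}
(Y_1 K_1^{-1} Z_1)(Y_2 K_2^{-1} Z_2) &= \begin{bmatrix} Y_1 & 0 \end{bmatrix} \begin{bmatrix} K_1 & -Z_1 Y_2 \\ 0 & K_2 \end{bmatrix}^{-1} \begin{bmatrix} 0 \\ Z_2 \end{bmatrix}, \\
(Y K^{-1} Z)^{-1} &= - \begin{bmatrix} 0 & I \end{bmatrix} \begin{bmatrix} K & Z \\ Y & 0 \end{bmatrix}^{-1} \begin{bmatrix} 0 \\ I \end{bmatrix}.
\end{align*}
When several data matrices are perturbed, their perturbations are taken to be normalizing factors times different diagonal blocks of $E$. Symmetric perturbations are represented by $(E + E^t)/2$, which doubles the count.

The indefinite least squares (ILS) problem with right sides $B$ is $A^t J (B - AX) = 0$, where $J$ is diagonal with entries $\pm 1$ and $A^t J A$ is positive definite. With $R = B - AX$, it is the problem of length $3$,
\begin{equation}
\label{eqn:augmented}
\begin{bmatrix} J & A & -B \\ A^t & 0 & 0 \\ 0 & 0 & I \end{bmatrix} \begin{bmatrix} JR \\ X \\ I \end{bmatrix} = \begin{bmatrix} 0 \\ 0 \\ I \end{bmatrix}.
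\end{equation}

\subsection{Termwise Bounds}

Throughout, $\|\cdot\|$ is any unitarily invariant norm, given by one symmetric gauge function for matrices of all sizes and scaled to equal $\|\cdot\|_2$ on matrices of rank one. It lies between $\|\cdot\|_2$ and the nuclear norm $\|\cdot\|_*$, it is unchanged by transposition, and $\|FEG\| \le \|F\|_2 \|E\| \, \|G\|_2$.

The Neumann series of (\ref{eqn:problem}) is
\[
X(E) - X(0) = \sum_{m \ge 1} X_m(E), \qquad X_m(E) = Y \, (-K^{-1} L(E))^m K^{-1} Z \, .
\]
The series for the inverse converges for all $\|E\|_2 < 1/\mu$, and in no larger ball, where
\begin{equation}
\label{eqn:mu}
\mu = \max_{\|E\|_2 \le 1} \; \mbox{spectral radius of } K^{-1} L(E) \, .
\end{equation}
The first term is the Jacobian, $\J = X_1$. Its induced norm $\|\J\| = \max \|\J(E)\| / \|E\|$, times any normalizing factors, is the condition number \citep{Rice1966}.

A \textit{word} of degree $m$ is an expression $G_0 E^\circ G_1 \cdots E^\circ G_m$, and its \textit{weight} is $\|G_0\|_2 \cdots \|G_m\|_2$. If $X_m$ is written as a sum of words of total weight $\beta$, then
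\begin{equation}
\label{eqn:termwise}
\|X_m(E)\| \le \beta \, \|E\|^m .
\end{equation}
This is a \textit{termwise bound}. For example, the ILS Jacobian with respect to $A$ is
\begin{equation}
\label{eqn:ils}
\J(E) = W E^t J R - W A^t J E X, \qquad W = (A^t J A)^{-1}.
\end{equation}
For one right side, the total weight of these two words is the coefficient of $\|E\|$ in the bound of \citet{Bojanczyk2003}. The words can nearly cancel because a scalar $u^t E v$ equals its transpose $v^t E^t u$.

\subsection{Earlier Work}

Exact condition numbers in the Frobenius norm are known for many individual problems with a vector solution. \citet{Gratton1996} treats least squares, \citet{Malyshev2003} treats constrained and regularized problems, \citet{Li2016} and \citet{Diao2016} treat ILS, and \citet*{Wang2016} add equality constraints. When no word contains $E^t$, theorem \ref{thm:first} is a standard consequence of Auerbach's lemma and belongs to the theory of elementary operators \citep{Timoney2003}. The difficulties addressed here are the mixture of $E$ with $E^t$ for matrix solutions, and the terms of higher degree.

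The form (\ref{eqn:problem}) is standard in control theory, where (\ref{eqn:mu}) is a variant of the structured singular value \citep{Doyle1982, Packard1993}. Lemma \ref{lem:basis} is Auerbach's lemma with the determinant exchanges of \citet{Awerbuch2004}. Lemma \ref{lem:regroup} is related to theorems that limits of tensors of bounded rank have bounded rank \citep{Bik2023}. Those theorems count terms, whereas the norms of the terms must also be controlled here. That a few Taylor coefficients control a rational function of one variable is an idea of Tur\'an; see \citet{Batenkov2016}.

\section{Infinitesimal Perturbations}
\label{sec:inf}

This section gives a formula for the condition number. Subsection \ref{sec:basis} chooses a good basis for a space of matrices, subsection \ref{sec:first} regroups the Jacobian, and subsection \ref{sec:ex1} writes out the result for least squares problems.

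\subsection{Interpolating Bases}
\label{sec:basis}

\begin{lemma}
\label{lem:basis}
Every $p$-dimensional space of real matrices has a basis $G_1, \dots, G_p$ with unit vectors $v_l$, $z_l$ such that
\[
v_l^t G_i z_l = \begin{cases} 1 & i = l \\ 0 & i \ne l \end{cases} \qquad \mbox{and} \qquad \|G_i\|_2 \le \gamma \, ,
\]
where $\gamma = 1$. With $\gamma = 2$, these can be computed from any basis by $O(p^2 \log 2p)$ singular value decompositions.
\end{lemma}

\begin{proof}
Start from a basis $G_1', \dots, G_p'$. For $i = 1, \dots, p$ in turn, scale $G_i'$ to have norm $1$, let $v_i$, $z_i$ be its leading singular vectors, and subtract multiples of $G_i'$ from the later matrices to make $v_i^t G_l' z_i = 0$ for $l > i$. Then $\det (v_l^t G_i' z_l) = 1$. By Hadamard's inequality, the determinant has magnitude at most $p^{p/2}$ for any unit vectors.

Whenever the determinant is not zero, a unique basis $G_i$ has the interpolation property. By Cramer's rule, replacing $v_i$, $z_i$ by $v$, $z$ multiplies the determinant by $v^t G_i z$. Thus vectors that maximize its magnitude give $\gamma = 1$. Alternatively, while some $\|G_i\|_2 > 2$, replace $v_i$, $z_i$ by the leading singular vectors of $G_i$. Each exchange at least doubles the magnitude, so there are at most $(p/2) \log_2 p$ exchanges.
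\end{proof}

\subsection{Attainable Bounds}
\label{sec:first}

The Jacobian of a problem of length $k$ has the following form with $p + q = k$.

\begin{theorem}
\label{thm:first}
Let
\[
\J(E) = \sum_{i=1}^p F_i E G_i + \sum_{j=1}^q C_j E^t D_j \, , \qquad \nu = \max_{\|u\|_2 = \|v\|_2 = 1} \|\J(u v^t)\|_2 \, .
\]
Then $\J$ is a sum of at most $p + q + pq(p+q)$ words whose total weight $\beta$ satisfies, for every unitarily invariant norm,
\[
\framebox{$\strut \quad \nu \le \|\J\| \le \beta \le \bigl[ \, p + q + pq \, (p + q + 1) \, \bigr] \, \nu \, . \quad$}
\]
Words with at most twice this factor can be computed by a number of matrix products and singular value decompositions that is polynomial in $p + q$.
\end{theorem}

\begin{proof}
The first inequality is clear and the second is (\ref{eqn:termwise}). For the third, note $\nu$ is the maximum over unit vectors of
\[
T(y,u,v,z) = y^t \J(u v^t) \, z = \sum_i (y^t F_i u)(v^t G_i z) + \sum_j (y^t C_j v)(u^t D_j z) \, .
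\]
Expand the $G_i$ in the basis that lemma \ref{lem:basis} gives for their span. This does not increase $p$, so it may be assumed the $G_i$ are that basis, with vectors $v_i$, $z_i$. Let $\Pi$ be the orthogonal projector onto the span of the $pq$ vectors $D_j z_i$, and let $\Pi^\perp = I - \Pi$. Then
\[
\J(E) = \sum_i F_i \Pi^\perp E G_i + \underbrace{\sum_j C_j E^t \Pi^\perp D_j}_{\displaystyle \J'(E)} + \, \J(\Pi E) \, .
\]

Part 1, the first sum: Since $\Pi^\perp D_j z_i = 0$, it follows $T(y, \Pi^\perp u, v_i, z_i) = y^t F_i \Pi^\perp u$. Hence $\|F_i \Pi^\perp\|_2 \le \nu$, and these words have total weight at most $\gamma p \nu$.

Part 2, the second sum: $\J'(E)$ is $\J(\Pi^\perp E)$ minus the first sum, so $\|\J'(u v^t)\|_2 \le (1 + \gamma p) \nu$ for unit vectors. Write $\J'(E) = \sum_j C_j' E^t D_j'$, where the $D_j'$ are the basis from lemma \ref{lem:basis} for the span of the $\Pi^\perp D_j$, with vectors $u_j'$, $z_j'$. Then $C_j' v = \J'(u_j' v^t) z_j'$, so $\|C_j'\|_2 \le (1 + \gamma p) \nu$. The total weight is at most $\gamma q (1 + \gamma p) \nu$.

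Part 3, the last term: $\J(\Pi E)$ is the sum of $\J(u u^t E)$ over at most $pq$ orthonormal vectors $u$. Fix one of them. Let the $y_a$ be an orthonormal basis for the span of the $F_i u$. Let the $w_b$ be an orthonormal basis for the span of the $D_j^t u$, and let $\Omega = I - \sum_b w_b w_b^t$. Multiplying $\J(u u^t E)$ on the right by $\Omega + \sum_b w_b w_b^t$ gives
\[
\J(u u^t E) = \sum_a (y_a u^t) \, E \, H_a + \sum_b H_b' \, E^t (u w_b^t) \, ,
\]
where
\[
H_a = \sum_i (y_a^t F_i u) \, G_i \Omega \, , \qquad H_b' = \sum_i F_i u \, (G_i w_b)^t + \sum_j (u^t D_j w_b) \, C_j \, .
\]
Now $v^t H_a z = T(y_a, u, v, \Omega z)$ and $y^t H_b' v = T(y, u, v, w_b)$. Thus there are at most $p + q$ words for each $u$, and each has weight at most $\nu$.

Altogether $\beta \le [\gamma (p+q) + pq (p + q + \gamma^2)] \, \nu$. The choices $\gamma = 1$ and $\gamma = 2$ give the two claims.
\end{proof}

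The theorem shows that a perturbation of rank one nearly attains the bound in all unitarily invariant norms at once. The proof also locates the cancellation between $E$ and $E^t$. Outside a subspace of dimension $pq$, the two kinds of terms can be bounded separately.

\subsection{First Example}
\label{sec:ex1}

For $\J(E) = F E G + C E^t D$ the construction is a closed formula. Let $z$ be a leading right singular vector of $G$, let $u = Dz / \|Dz\|_2$, and let $w = D^t u / \|D^t u\|_2$. If $Dz = 0$, take $u$ and $w$ to be zero. Then $\|\J\| \le \beta \le 5 \|\J\|$ for
\begin{equation}
\label{eqn:five}
\begin{split}
\beta = {} & \|F (I - u u^t)\|_2 \, \|G\|_2 + \|C\|_2 \, \|(I - u u^t) D\|_2 \\
& + \|F u\|_2 \, \|G (I - w w^t)\|_2 + \bigl\| \, F u \, (G w)^t + \|D^t u\|_2 \, C \, \bigr\|_2 \, .
\end{split}
\end{equation}
This applies to the ILS Jacobian (\ref{eqn:ils}), for any number of right sides, with $F = -W A^t J$, $G = X$, $C = W$, and $D = JR$. Differentiating the optimality conditions shows that related problems have the same Jacobian with another $W$.
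\begin{itemize}
\item For Tikhonov regularization by $\lambda \|S X\|_F^2$, take $J = I$ and $W = (A^t A + \lambda S^t S)^{-1}$.
\item For linear equality constraints whose null space has basis $N$, take $W = N (N^t A^t J A N)^{-1} N^t$.
\item For one right side and an active constraint on $\|Sx - f\|_2$ with multiplier $\lambda > 0$, take $J = I$. Border $A^t A + \lambda S^t S$ symmetrically by $S^t (Sx - f)$ with a zero corner. If the result is nonsingular, then $W$ is the leading block of its inverse.
\end{itemize}

For one right side with solution $x$ and residual $r \ne 0$, the two middle terms of (\ref{eqn:five}) vanish and the factor $5$ becomes $2$. With $u = Jr / \|r\|_2$,
\[
\beta = \|W A^t J (I - u u^t)\|_2 \, \|x\|_2 + \Bigl\| \, W \Bigl( \|r\|_2 \, I - \frac{A^t r \, x^t}{\|r\|_2} \Bigr) \Bigr\|_2 \, .
\]
This special case is comparable to the known exact formulas. The first example of \citet{Grcar2010} has $A = (\cos \theta, \sin \theta)^t$, right side $(1,1)^t$, $J = \mathop{\rm diag}(1,-1)$, and $\theta = \pi/4 - \alpha$ for small $\alpha > 0$. Its relative condition number is $\sec \alpha$. The original two words give the estimate $2 \csc 2\alpha$, which is unbounded as $\alpha$ nears $0$. The regrouped words give $\beta / \|x\|_2 = 1 + \tan \alpha$.

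\section{Finite Perturbations}
\label{sec:finite}

This section removes the remainder term from the bound. Subsection \ref{sec:higher} regroups the terms of every degree. Subsection \ref{sec:largest} shows that a bounded number of them determine the radius of convergence and the largest error. Subsection \ref{sec:ex2} returns to the ILS problem.

\subsection{Attainable Bounds of Higher Degree}
\label{sec:higher}

Let $x_1, \dots, x_d$ range over Euclidean spaces. The norm $\|T\|$ of a multilinear form is the maximum of $|T|$ over unit vectors. A \textit{pattern} is a set of disjoint pairs from $\{1, \dots, d\}$. A \textit{product} with that pattern is a scalar, times a bilinear form in $x_a$, $x_b$ for each pair $\{a,b\}$, times a linear form in each unpaired variable. Its weight is the product of the norms of these factors. Two linear factors make a bilinear factor of the same weight, so a product may be regarded as having any pattern that contains its own.

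\begin{lemma}
\label{lem:regroup}
There are numbers $N = N(k,d)$ with the following property. If $T$ is a sum of at most $k$ products in $d$ variables, then $T$ is a sum of at most $N$ products of total weight at most $N \|T\|$, each with a pattern contained in one of the original patterns.
\end{lemma}

\begin{proof}
Use induction on $d$, and for fixed $d$ on $k$. The cases $d = 0$ and $k = 0$ are trivial.

Part 1, removing subspaces: Suppose a subspace $S_a$ is chosen for each variable, with dimensions totaling at most $k^2$. Let $T^\perp$ be $T$ with each $x_a$ replaced by its orthogonal projection on $S_a^\perp$. Then $\|T^\perp\| \le \|T\|$, and each product keeps its pattern. Making the replacements one at a time gives
\[
T - T^\perp = \sum_a \sum_w \, (w^t x_a) \, T_{a,w} \, .
\]
Here $w$ runs through an orthonormal basis of $S_a$, and $T_{a,w}$ is $T$ with $x_a = w$ and with the earlier variables projected. Each $T_{a,w}$ has $d - 1$ variables and norm at most $\|T\|$. It is a sum of at most $k$ products whose patterns lie in the original ones. The induction hypothesis therefore regroups $T - T^\perp$, and only $T^\perp$ remains.

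Part 2, some product has a linear factor $w^t x_a$: Let $S_a$ be the span of $w$, and let the other subspaces be zero. That product vanishes in $T^\perp$, so the induction on $k$ applies.

Part 3, no product has a linear factor: Renumber so that $\{1,2\}$ is in one of the patterns. Collect the products that contain this pair, and expand their factors in $x_1$, $x_2$ in the basis of lemma \ref{lem:basis} with $\gamma = 2$. Then
\[
T = \sum_{i=1}^p (x_1^t G_i x_2) \; T_i(x_3, \dots, x_d) + T' , \qquad p \le k .
\]
Each $T_i$ is a sum of at most $k$ products, whose patterns become original patterns when $\{1,2\}$ is added. The form $T'$ is the sum of the other products, which number fewer than $k$. Each of those has a factor $x_1^t C x_a$ with $a \ge 3$. Let $S_a$ be spanned by all the vectors $C^t v_i$ that arise in this way, and let $S_1$ and $S_2$ be zero.

Every product in $T'^\perp$ then vanishes when $x_1 = v_i$. Consequently
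\[
T_i^\perp(x_3, \dots, x_d) = T^\perp(v_i, z_i, x_3, \dots, x_d) \, , \quad \mbox{so} \quad \|T_i^\perp\| \le \|T\| \, .
\]
The induction on $d$ regroups each $T_i^\perp$, and multiplying by $x_1^t G_i x_2$ gives admissible patterns. By subtraction $\|T'^\perp\| \le (1 + 2k) \|T\|$, and the induction on $k$ regroups $T'^\perp$.

Thus it suffices to take
\[
N(k,d) = k^2 N(k,d-1) + 2k \, N(k,d-2) + (1 + 2k) \, N(k-1,d) \, ,
\]
starting from $N(k,0) = 1$, $N(k,-1) = 0$, and $N(0,d) = 0$ for $d > 0$.
\end{proof}

The proof operates only on the factors and never forms $T$ as an array. Its number of matrix products and singular value decompositions depends only on $k$ and $d$.

A \textit{cyclic word} is $\tr (G_1 E^\circ \cdots G_m E^\circ)$, with weight $\|G_1\|_2 \cdots \|G_m\|_2$. Let $\E_m$ be the set of $E$ with rank at most $m$ and $\|E\|_* \le 1$.

\begin{theorem}
\label{thm:higher}
For a problem of length $k$ and any $m \ge 1$, the term $X_m(E)$ is a sum of at most $c$ words of total weight $\beta_m$, and $\tr \bigl[ (K^{-1} L(E))^m \bigr]$ is a sum of at most $c$ cyclic words of total weight $\tau_m$, where
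\[
\beta_m \le c \max_{E \in \E_m} \|X_m(E)\|_2 \, , \qquad \tau_m \le c \max_{E \in \E_m} \bigl| \tr \bigl[ (K^{-1} L(E))^m \bigr] \bigr| \, ,
\]
and $c$ depends only on $k$ and $m$.
\end{theorem}

\begin{proof}
By definition $X_m$ is a sum of $k^m$ words. Put $E_1, \dots, E_m$ into the places of each word in all orders and average. The result is the symmetric multilinear map $\tilde X$ with $\tilde X(E, \dots, E) = X_m(E)$. The form
\[
T = y^t \tilde X(u_1 v_1^t, \dots, u_m v_m^t) \, z
\]
is a sum of $k^m m!$ products in $2m + 2$ variables. Any product with one of their patterns comes from a word in $E_1, \dots, E_m$ of the same weight. Lemma \ref{lem:regroup} therefore writes $\tilde X$ as a sum of such words, of total weight at most $N \|T\|$. The identity holds for arguments of rank one, hence for all arguments. Setting every $E_i = E$ gives the words for $X_m$.

By the polarization identity,
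\[
\tilde X(E_1, \dots, E_m) = \frac{1}{2^m m!} \sum_{\eta_i = \pm 1} \eta_1 \cdots \eta_m \, X_m(\eta_1 E_1 + \dots + \eta_m E_m) \, .
\]
For $E_i = u_i v_i^t$ with unit vectors, the arguments on the right lie in $m \, \E_m$. Hence $\|T\| \le (m^m / m!) \max_{\E_m} \|X_m\|_2$. The proof for the trace is the same without $y$ and $z$.
\end{proof}

Formulas that contain traces, determinants, or Frobenius norms contribute a third kind of term to the Jacobian, $\tr(H^t E) \, H'$. Define its weight to be the dual norm of $H$ times $\|H'\|$.

\begin{corollary}
Fix a unitarily invariant norm. If $\J$ is a sum of $k$ terms, each a word of degree one or a trace term, then it is a sum of at most $c$ such terms of total weight at most $c \|\J\|$, where $c$ depends only on $k$.
\end{corollary}

\begin{proof}
The three kinds of terms are the three ways to pair the variables of $y^t \J(u v^t) z$, and this form has norm at most $\|\J\|$. Lemma \ref{lem:regroup} writes $\J$ as words of total weight at most $N \|\J\|$, plus a linear map of rank at most $N$. That map has norm at most $(1 + N) \|\J\|$. Expanding it in an Auerbach basis of its range gives at most $N$ trace terms, each of weight at most $(1 + N) \|\J\|$.
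\end{proof}

\subsection{The Largest Error}
\label{sec:largest}

Two lemmas reduce the estimates to rational functions of one variable whose degree does not depend on the dimensions.

\begin{lemma}
\label{lem:rank}
Given $E$ and $h$ real vectors, each to be multiplied by $E$ or by $E^t$, there is an $E'$ of rank at most $h$ with $\|E'\|_2 \le \|E\|_2$ that gives the same $h$ results.
\end{lemma}

\begin{proof}
Let the vectors for $E$ span $S$, and let those for $E^t$ span $S'$. Take $E' = \Pi_1 E \Pi_2$, where $\Pi_1$ and $\Pi_2$ are the orthogonal projectors onto $S' + E S$ and $S + E^t S'$.
\end{proof}

\begin{lemma}
\label{lem:degree}
If $H(\zeta) = H_0 + \zeta H_1$ is square and $H_1$ has rank at most $h$, then $\det H(\zeta)$ and $\det H(\zeta) \cdot a^t H(\zeta)^{-1} b$ are polynomials of degree at most $h$.
\end{lemma}

\begin{proof}
The first claim is clear in bases where $H_1$ has at most $h$ nonzero columns. The second expression equals $\det (H(\zeta) + b a^t) - \det H(\zeta)$.
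\end{proof}

\begin{theorem}
\label{thm:finite}
For a problem of length $k$, let $\mu$ be given by (\ref{eqn:mu}), let $\beta_m$ and $\tau_m$ be the weights of theorem \ref{thm:higher}, and put
\[
\tau = \max_{1 \le m \le 2k^2} \tau_m^{1/m}, \qquad \B(\epsilon) = \sum_{m=1}^{k^2} \beta_m \, \epsilon^m .
\]
There is a $c$ depending only on $k$ such that, for every unitarily invariant norm and every $\epsilon > 0$ with $\epsilon \mu \le 1/4$,
\[
\framebox{$\displaystyle \strut \quad \frac{\tau}{c} \le \mu \le 4 k \tau \qquad \mbox{and} \qquad \frac{\B(\epsilon)}{c} \le \max_{\|E\| \le \epsilon} \|X(E) - X(0)\| \le c \, \B(\epsilon) \, . \quad$}
\]
The lower bound for the error is reached by some $E$ of rank at most $k^2$. The hypothesis on $\epsilon$ holds whenever $16 k \tau \epsilon \le 1$.
\end{theorem}

\begin{proof}
The letter $c$ denotes various numbers that depend only on $k$. Note $L(E)$ has rank at most $k$ times that of $E$.

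Part 1, the radius: If $E \in \E_m$, then $K^{-1} L(E)$ has at most $km$ nonzero eigenvalues, each of modulus at most $\mu$. Theorem \ref{thm:higher} gives $\tau_m \le c \mu^m$ for $m \le 2k^2$, so $\tau \le c \mu$.

Conversely, suppose $\mu > 0$ is attained at $E$ by an eigenvalue $\lambda$ with eigenvector $w$. Apply lemma \ref{lem:rank} to the real and imaginary parts of the $Q_i w$. This gives $E'$ of rank at most $2k$ with $\|E'\|_2 \le 1$ and $L(E') w = L(E) w$. Then $K^{-1} L(E')$ has $h \le 2k^2$ nonzero eigenvalues, one of which is $\lambda$. A cyclic word in $E'$ is the trace of a matrix of rank at most $2k$, so it is at most $2k$ times its weight in magnitude. The power sums $s_m$ of the eigenvalues thus satisfy $|s_m| \le 2k \tau^m$ for $m \le h$.

Newton's identities for the elementary symmetric functions give $m |e_m| \le \sum_{i=1}^m |e_{m-i}| \, |s_i|$, so by induction $|e_m| \le (2k\tau)^m$. If $|\lambda| \ge 4k\tau$, then the characteristic equation would give $1 \le \sum_{m=1}^h |e_m| / |\lambda|^m < 1$. Hence $\mu \le 4k\tau$.

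Part 2, the upper bound in the $2$-norm: For this part it is enough that $\epsilon \mu \le 1/2$ and $\|E\|_2 \le \epsilon$. Fix unit vectors $y$, $z$, and let $w = (K + L(E))^{-1} Z z$. Lemma \ref{lem:rank} gives $E'$ of rank at most $k$ with $\|E'\|_2 \le \epsilon$ and $L(E') w = L(E) w$. Since $K + L(E')$ is nonsingular, $X(E') z = X(E) z$. Consider
\begin{equation}
\label{eqn:g}
g(\zeta) = y^t \bigl[ X(\zeta E') - X(0) \bigr] z = \sum_{m \ge 1} g_m \zeta^m, \qquad \psi(\zeta) = \det \bigl( I + \zeta K^{-1} L(E') \bigr) \, .
\end{equation}
By (\ref{eqn:termwise}), $|g_m| \le \beta_m \epsilon^m$. With $h = k^2$, the polynomial $\psi$ is a product of $h$ factors $1 + \lambda_i \zeta$ with $|\lambda_i| \le 1/2$. Its coefficients have absolute sum at most $(3/2)^h$, and $|\psi(1)| \ge 2^{-h}$. By lemma \ref{lem:degree}, $\psi g$ is a polynomial of degree at most $h$, so its coefficients involve only $g_1, \dots, g_h$. Therefore $|\psi(1) g(1)| \le (3/2)^h \B(\epsilon)$, and maximizing over $y$ and $z$ gives
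\begin{equation}
\label{eqn:spectral}
\|X(E) - X(0)\|_2 \le 3^{k^2} \B(\epsilon) \, .
\end{equation}

Part 3, the lower bound: Choose $m \le k^2$ for which $\beta_m \epsilon^m$ is largest. By theorem \ref{thm:higher} there are $E' \in \epsilon \, \E_m$ and unit vectors $y$, $z$ for which the function (\ref{eqn:g}) has $|g_m| \ge \B(\epsilon) / c$. Now $\psi$ and $\psi g$ have degree at most $h = k^3$, and $2^{-h} \le |\psi| \le (3/2)^h$ on the closed unit disk. Let $\omega$ be the maximum of $|g|$ on $[-1,1]$. All norms on polynomials of degree at most $h$ are equivalent, so $|\psi g| \le c \, \omega$ on the unit circle. Then $|g| \le c \, \omega$ there, and Cauchy's estimate gives $|g_m| \le c \, \omega$. Thus some $E = \zeta E'$ with $-1 \le \zeta \le 1$ has $\|X(E) - X(0)\|_2 \ge \B(\epsilon) / c$. It has rank at most $k^2$, and $\|E\| \le \|E\|_* \le \epsilon$.

Part 4, the upper bound in other norms: Let $\|E\| \le \epsilon$. The change $X(E) - X(0)$ is the integral over $0 \le \theta \le 1$ of $\J_\theta(E)$, where $\J_\theta$ is the Jacobian at $\theta E$. Each $\J_\theta$ is a sum of $k$ words. By theorem \ref{thm:first}, it suffices to show $\epsilon \, |y^t \J_\theta(u v^t) z| \le c \, \B(\epsilon)$ for unit vectors. Here
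\[
y^t \J_\theta(u v^t) z = - \tilde w^t L(u v^t) \, w \, , \quad \mbox{where} \quad
\begin{array}{r@{\;}l}
(K + L(\theta E)) \, w &= Z z \, , \\
(K + L(\theta E))^t \, \tilde w &= Y^t y \, .
\end{array}
\]
Lemma \ref{lem:rank} replaces $\theta E$ by an $E'$ of rank at most $2k$ with $\|E'\|_2 \le \epsilon$, without changing $w$ or $\tilde w$. This time put
\[
g(\zeta) = y^t \bigl[ X(E' + \zeta \epsilon u v^t) - X(0) \bigr] z \, , \qquad \psi(\zeta) = \det \bigl( I + K^{-1} L(E' + \zeta \epsilon u v^t) \bigr) \, ,
\]
so the quantity to be bounded is $|g'(0)|$. For $-1 \le \zeta \le 1$, the perturbation has rank at most $2k + 1$ and $2$-norm at most $2\epsilon$. Thus $2^{-h} \le |\psi| \le (3/2)^h$ with $h = k(2k+1)$, and (\ref{eqn:spectral}) gives $|g| \le 3^{k^2} \B(2\epsilon) \le c \, \B(\epsilon)$. By lemma \ref{lem:degree}, $\psi$ and $\psi g$ are polynomials of degree at most $k$. Their derivatives at $0$ are therefore bounded by $c$ and $c \, \B(\epsilon)$, respectively. Finally $g' = ((\psi g)' - \psi' g) / \psi$, so $|g'(0)| \le c \, \B(\epsilon)$.
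\end{proof}

\subsection{Second Example}
\label{sec:ex2}

For the ILS problem, the radius $1/\mu$ is comparable to the distance to ill-posedness. Let $\delta$ be the distance in the $2$-norm from $A$ to the matrices for which $A^t J A$ is not positive definite. Perturb both $A$ and $B$ in (\ref{eqn:augmented}), with normalizing factor $1$ for $A$. Then
\begin{equation}
\label{eqn:radius}
(\sqrt 2 - 1) \, \delta \le 1/\mu \le \delta \, .
\end{equation}

To prove this, note $1/\mu$ is the least modulus of a complex $\zeta$ for which the matrix $(A + \zeta \Delta)^t J (A + \zeta \Delta)$ is singular for some real $\Delta$ with $\|\Delta\|_2 \le 1$. The upper bound follows at once.

For the lower bound, let $y$ be a real unit vector and $w = Ay$. Then $\|w\|_2 \ge \delta$, because $A - w y^t$ is rank deficient. The perturbation $-\delta J w y^t / \|w\|_2$ has norm $\delta$, so it leaves the quadratic form nonnegative at $y$:
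\[
w^t J w - 2 \delta \|w\|_2 + \delta^2 \, w^t J w / \|w\|_2^2 \ge 0 \, , \quad \mbox{whence} \quad w^t J w \ge \delta \|w\|_2 \, .
\]
Now let $y_1 + i y_2$ be a unit null vector for some $\zeta$ and $\Delta$. Put $\sigma = \|A y_1\|_2 \|y_1\|_2 + \|A y_2\|_2 \|y_2\|_2$, which is at least $\delta$. Multiplying the null vector equation by the conjugate transpose of the vector gives $\delta \sigma \le 2 \sigma |\zeta| + |\zeta|^2$. Hence $\delta \le 2 |\zeta| + |\zeta|^2 / \delta$, which is the lower bound in (\ref{eqn:radius}).

Consequently theorem \ref{thm:finite} gives the largest ILS error to within an absolute constant, for all dimensions and any number of right sides, whenever $\epsilon \le \delta / 10$.

\section{Discussion}
\label{sec:discussion}

An error analysis that ends with the bound $\B(\epsilon)$, for $\epsilon$ a modest multiple of the unit roundoff and within the range of theorem \ref{thm:finite}, needs no separate assumption of attainability to establish forward stability. The results have four limits.

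\textit{First, the factor must grow with $k$.} Let $\J$ cut a column $E$ of length $k^2$ into the $k$ columns of a square matrix. This map is a sum of $k$ words, and it has norm $1$ in both the Frobenius norm and the $2$-norm. In the nuclear norm it has norm $\sqrt k$, as is seen when $\J(E) = I$. Every representation by words therefore has total weight at least $\sqrt k$.

\textit{Second, the theorems do not extend to triangular factorizations.} At $A = I$ of order $n$, the Jacobian of the upper factor in the LU factorization takes the upper triangle of $E$. It has norm $1$ in the Frobenius norm, but its norm in the $2$-norm grows like $\log n$ \citep{Kwapien1970}. Every sum of words overestimates the former by a factor of at least that order.

\textit{Third, $1/\mu$ can be far less than the distance to ill-posedness.} The scalar problem $(1 + E^2)^{-1}$ has $\mu = 1$, yet it is defined for all real $E$. Theorem \ref{thm:finite} says nothing about perturbations beyond its stated range.

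\textit{Fourth, the constants for higher degrees are large.} Those of section \ref{sec:finite} have not been optimized, and they show only that the dimensions and the data play no part. Also, the effect of rounding errors on the evaluation of the formulas has not been analyzed.

\section{Conclusion}

For problems built from sums, products, inverses, and transposes, a termwise bound for the Jacobian or for any higher term can fail to be nearly attainable only because of how the terms were grouped. A bounded number of projections and changes of basis always repairs it, and the repaired bounds determine the condition number and the largest error, within the stated range, up to factors independent of dimension. The best factor for condition numbers lies between $\sqrt k$ and $O(k^3)$, and its true order remains to be found.

{
\frenchspacing
\raggedright
}

\end{document}
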